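# On the Power of Untrained Reward Models for Inference-Time Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for reward-guided sampling over $T$ reasoning steps usually start from an accurate reward model, for example one with Bellman error $O(1/T)$. We study a sampler that has no such model and no training data. It knows only a class of candidates, such as a fixed feature map with an unknown head, and that at each depth some candidate is roughly correct. We determine when this is enough.

Suppose a candidate is correct up to a constant factor on every prefix. Then the number of model calls is polynomial in $T$, the one-step ratio bound $L$, the metric entropy of the class, and a *star number* of the class. For convex classes the star number is also a lower bound. For a $d$-dimensional linear head with error $\rho\le1$ in the log-value, the cost is $\exp(\tilde\Theta((d\rho^2)^{1/3}))$ up to polynomial factors. The tolerable error is therefore about $1/\sqrt d$, however long the horizon.

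Suppose instead that a candidate only covers most of the target, up to a factor $C$. Then for every class the cost is $\tilde\Theta(\mathfrak S CLT^2)$, where $\mathfrak S$ is the *total sensitivity* of the class, provided $\mathfrak SC$ lies between a constant and $2^{cT}$.

## 1 Introduction

Inference-time scaling spends computation on sampling reasoning paths that are likely under a base model and have high reward. A reward model scores partial paths, and Sequential Monte Carlo (SMC) uses the scores to decide which paths to extend. Zhu and Lu [1] showed that a Bellman error of $O(1/T)$ makes the cost polynomial in the horizon $T$. Polynomial bounds are also known for reward models that are accurate up to a constant factor [2] or in $\chi^2$-divergence [3]. With constant-factor accuracy, nearly $T^2$ calls are necessary [4].

These results take the accurate reward model as an input, but obtaining it is part of the problem. On a hard prompt, unguided rollouts almost never succeed. Useful training labels therefore require a good sampler, and a good sampler requires a trained model. Practical methods alternate between sampling and fitting [5, 6, 7], and we know of no general criterion for when this can succeed at polynomial cost. This leads to the question of the paper:

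> *What must be known in advance about the reward model for inference-time scaling to be efficient?*

We describe what is known by a class $\mathcal F$ of possible heads on a fixed feature map. The heads may multiply an existing reward model, whose Bellman error can be arbitrarily large. The answer depends on how many separate places the class offers for an unexpectedly large value.

### 1.1 Contribution

Table 1 summarizes the bounds.

- **A characterization under uniform approximation.** Theorem 6.1 gives a sampler, for every class, whose cost is polynomial in the star number and the metric entropy. The approximation error need not shrink with $T$, and the class need not be closed under Bellman backups. Theorem 4.1 shows that the star number is necessary for convex classes.

- **The exponent for linear heads.** With constant approximation error, an unknown $d$-dimensional head costs $\exp(\tilde\Theta(d^{1/3}))$ calls (Corollary 6.3). The usual extrapolation argument for misspecified linear features [8] only controls the value up to a factor $\exp(O(\sqrt d))$.

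- **A sharp rate under average-case approximation.** One SMC pass that resamples by sensitivity is minimax optimal for every class, up to a squared logarithm (Theorems 4.2 and 5.1). Linear heads can cost $\exp(\Omega(d))$ here. Uniform and average-case accuracy both give polynomial cost for a known reward model, but they separate exponentially for an unknown one.

**Table 1.** Calls needed for constant total variation (TV) error. In the third row $\rho$ is a constant and $H$ is the metric entropy. The lower bounds hold in the ranges stated in Section 4.

| Given to the sampler | Accuracy | Upper bound | Lower bound |
|---|---|---|---|
| One model [1] | Bellman error $O(1/T)$ | $O(L^6T^2)$ | |
| One model [3] | Coverage $C$ | $O(CLT^3)$ | |
| Any class | Uniform $\rho$ | $\tilde O(LT^5(1+H)\mathfrak s(3\rho)^3)$ | $\Omega(\mathfrak s(\rho))$ if convex |
| Linear head | Uniform $\rho\le1$ | $\mathrm{poly}\cdot e^{O((d\rho^2\log d)^{1/3})}$ | $e^{\Omega((d\rho^2)^{1/3})}$ |
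| Any class | Coverage $C$ | $O(\mathfrak SCLT^2)$ | $\tilde\Omega(\mathfrak SCLT^2)$ |

## 2 Preliminaries

Let $\mathcal F$ be a nonempty class of real functions, called *heads*, on a feature space $\mathcal Z$. Our main example is the class of *linear heads*
$$\mathcal F_{d,R}=\{z\mapsto\langle\theta,z\rangle:\|\theta\|_2\le R\}$$
on the unit ball of $\mathbb R^d$. We write $\mu(g)=\int g\,d\mu$. Proofs for this section are in Appendix A.

### 2.1 Star number

Distinct points $z_1,\dots,z_n$ form an *$\alpha$-star* if there are a function $c:\mathcal Z\to\mathbb R$ and heads $f_1,\dots,f_n\in\mathcal F$ such that
$$f_k(z_k)>c(z_k)+\log n,\qquad |f_k(z_l)-c(z_l)|\le\alpha\quad(l\ne k).$$
The *star number* $\mathfrak s(\alpha)$ is the least $n\ge2$ for which there is no $\alpha$-star of size $n$, or $\infty$ if there is no such $n$.

This adapts the star number of active learning [9] and its real-valued version [10]. We count only upward deviations. Their height is tied to $n$, so that the value $e^{f_k}$ at one point can rival all the others together.

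**Lemma 2.1 (Certificates).** *Let $s=\mathfrak s(\alpha)<\infty$. For every $c:\mathcal Z\to\mathbb R$ and every finite nonempty $\mathcal P\subseteq\mathcal Z$, there is $\mathcal Q\subseteq\mathcal P$ with $|\mathcal Q|\le2s\log_2(2|\mathcal P|)$ and the following property. Every $f\in\mathcal F$ with $|f-c|\le\alpha$ on $\mathcal Q$ satisfies $f\le c+\max\{\alpha,\log s\}$ on $\mathcal P$.*

We call $\mathcal Q$ a *certificate* for $(c,\mathcal P)$. The proof uses the leave-one-out argument of [11].

### 2.2 Total sensitivity

Following Langberg and Schulman [12], the *total sensitivity* is
$$\mathfrak S=\sup_\nu\sum_z\sup_{f\in\mathcal F}\frac{\nu(z)e^{f(z)}}{\nu(e^f)}\in[1,\infty],$$
where $\nu$ ranges over nonzero, finitely supported measures on $\mathcal Z$.

**Lemma 2.2 (Isolation).** *Let $1\le S\le\mathfrak S$ be finite. There are $K\ge S/4$ points $z_k$, weights $a_k>0$ and heads $f_k\in\mathcal F$ such that, for every $k$,*
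$$a_ke^{f_k(z_k)}\ge\tfrac13\sum_{l=1}^Ka_le^{f_k(z_l)}.$$

**Proposition 2.3 (Examples).**

1. *If $\mathcal F$ is convex, then $\mathfrak s(3\alpha)\le\mathfrak s(\alpha)^3$.*
2. *For linear heads with any $R\le\infty$ and $\alpha>0$,*
$$\mathfrak s(\alpha)\le1+\max\Big\{2d+2,\ e^{5\alpha},\ \exp\big((44d\alpha^2\log(22d))^{1/3}\big)\Big\}.$$
*If $R\ge(d\alpha^2)^{1/3}$, then also $\mathfrak s(\alpha)>\exp((d\alpha^2/16)^{1/3})$.*
3. *For linear heads, $\mathfrak S\ge\frac12\lfloor e^{\min\{d/16,R/2\}}\rfloor$.*
4. *If the functions $e^f$ all lie in a $d$-dimensional linear space, then $\mathfrak S\le d$.*

## 3 Problem Setting

Fix a prompt. A base model $\pi_{\rm ref}$ generates $T$ reasoning steps from a countable set, and a complete path $x$ has reward $\phi(x)\ge0$. For a prefix $x$, let $V^*(x)$ be the expected reward of its completion under $\pi_{\rm ref}$. Assume $Z=V^*(\varnothing)\in(0,\infty)$. The target $\tilde\pi\propto\pi_{\rm ref}\,\phi$ has prefix marginals
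$$\tilde\pi(x)=\pi_{\rm ref}(x)V^*(x)/Z.$$

**Untrained reward models.** Each incomplete prefix has a baseline score $b(x)\ge0$ and a feature $\psi(x)\in\mathcal Z$. The candidate reward models are
$$\hat V_f(x)=b(x)e^{f(\psi(x))},\qquad f\in\mathcal F.$$
When $b\equiv1$, only features are available. When $b$ is a trained reward model, $\mathcal F$ describes its possible errors.

**Oracle model.** One *call* draws a next step from $\pi_{\rm ref}(\cdot\mid x)$, returns $(b(x),\psi(x))$, or evaluates $\phi$ on a complete path. This is the sentence-level access of [1], and any prefix may be queried. The sampler knows $T$, $\mathcal F$ and the constants in the assumptions below. Its *cost* is its worst-case number of calls, and $\hat\pi$ denotes its output law.

**Assumption 3.1 (Ratio bound).** $V^*(xa)\le LV^*(x)$ whenever $\pi_{\rm ref}(a\mid x)>0$.

This is the action-level coverage of [2, 3]. We combine it with one of the next two assumptions. In both, the heads $f_1,\dots,f_{T-1}\in\mathcal F$ are unknown.

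**Assumption 3.2 (Uniform approximation).** For $1\le t<T$ and every prefix $x$ of length $t$,
$$e^{-\rho}\hat V_{f_t}(x)\le V^*(x)\le e^\rho\hat V_{f_t}(x).$$

**Assumption 3.3 (Coverage).** The distributions $\pi_t\propto\pi_{\rm ref}\hat V_{f_t}$ on prefixes of length $t$ are well defined, and for some $C\ge1$,
$$\mathbb P_{X\sim\tilde\pi}\big(\tilde\pi(X_{1:t})\le C\pi_t(X_{1:t})\text{ for all }1\le t<T\big)\ge1-\eta.$$

**Remark 3.4.** Assumption 3.2 implies Assumption 3.3 with $C=e^{2\rho}$ and $\eta=0$. A reward model with Bellman error $\varepsilon$ in the sense of [1] is the case $\mathcal F=\{0\}$, $b=\hat V$, $\rho=\varepsilon T$. Its ratio bound gives Assumption 3.1 after multiplication by $e^{2\rho}$.

**The SMC step.** A *population* is a weighted measure $\mu=\sum_iw_i\delta_{x_i}$ on prefixes of one length. Given a probability vector $p$, the operation $\mathrm{Step}(\mu,p)$ creates $N$ independent particles, each as follows.

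- **Resampling:** draw a parent $i\sim p$.
- **Propagating:** extend $x_i$ by one step of $\pi_{\rm ref}$, and give the child weight $w_i/(Np_i)$.

We specify $p$ up to normalization. If all its entries vanish, the new population is zero. The choice $p_i\propto w_i\hat V(x_i)$ gives ordinary SMC with the naive proposal.

**Connection to earlier work.** Three lines of work are closest.

- **Test-time training.** Golowich, Moitra and Rohatgi [4] also give the sampler a class and shrink it by halving. Their sampler has a constant-factor reward model as well, and uses the class to reduce the cost below $T^2$. They ask for complexity measures finer than cardinality and for weaker oracles. We treat the regime where no accurate model is available.
- **Linear value functions.** Foster, Mhammedi and Rohatgi [13] obtain efficient exploration under exact log-linear realizability. Planning with misspecified linear features relies on core sets, which inflate the error by $\sqrt d$ [8, 14]. Nearly orthogonal vectors give the lower bounds in [8, 15], and we use them too.
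- **Search with an unknown score-to-success map.** Dughmi, Haghifam and Kalayci [16] use a centered star number for lower bounds when complete answers are scored and then verified. That problem has no intermediate values.

## 4 Lower Bounds With and Without Uniform Approximation

Both bounds hold for all adaptive randomized algorithms and use binary steps.

**Theorem 4.1 (Uniform approximation).** *Let $\mathcal F$ be convex, $\rho\ge0$ and $L\ge2$. An algorithm with $\|\hat\pi-\tilde\pi\|_{\rm TV}\le1/3$ on every input satisfying Assumptions 3.1 and 3.2 has cost at least*
$$\tfrac1{12}\min\{\mathfrak s(\rho)-2,\,2^T\}-1.$$

**Theorem 4.2 (Coverage).** *Let $\mathcal F$ be any class and let $1\le S\le\mathfrak S$ be finite. Suppose $L\ge2$, $C\ge3$, $SC\ge288$, $0<\eta\le1/4$ and $T\ge4\log_2(SC/\eta)$. An algorithm with $\|\hat\pi-\tilde\pi\|_{\rm TV}\le1/3$ on every input satisfying Assumptions 3.1 and 3.3 has cost*
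$$\Omega\!\left(\frac{SCLT^2}{\log^2(SC/\eta)}\right).$$

*Sketch of proof.* For Theorem 4.1, attach the points of a star to separate branches and raise the reward on one unknown branch. Convexity supplies heads for the intermediate values above that branch. For Theorem 4.2, Lemma 2.2 gives $\Omega(SC)$ branches, any one of which may carry most of the target. Its advantage is spread over $\Omega(T)$ transitions, so testing one branch takes $\tilde\Omega(LT^2)$ samples. Appendix B has the details.

**Remark 4.3.** Convexity is used only to obtain spikes of intermediate height. A single ReLU unit, $z\mapsto a(\langle v,z\rangle-\frac12)_+$ with $a\ge0$, provides these on $e^{\Omega(d)}$ nearly orthogonal points. The same proof shows that it costs $2^{\Omega(\min\{d,T\})}$ calls, even when $\rho=0$.

## 5 Complexity of SMC with an Unknown Reward Model

Under coverage alone, a nearly optimal sampler never tries to identify the head. It resamples each particle according to the largest share that any candidate would give it.

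> **Algorithm 1: Sensitivity SMC**
>
> 1. Let $\mu_1=\mathrm{Step}(\delta_\varnothing,1)$.
> 2. For $t=1,\dots,T-1$, write $\mu_t=\sum_iw_i\delta_{x_i}$ and set $\sigma_i=\sup_{f\in\mathcal F}w_i\hat V_f(x_i)/\mu_t(\hat V_f)$, with $0/0=0$. Let $\mu_{t+1}=\mathrm{Step}(\mu_t,p)$ with $p_i\propto\sigma_i$.
> 3. Output a path drawn proportionally to $\phi\,\mu_T$, or any path if $\mu_T(\phi)=0$.

Step 2 is the sensitivity sampling of [12]. For heads that are arbitrary on the cells of a partition, it spreads particles evenly over the occupied cells, as in the weighted ensemble method [17].

**Theorem 5.1 (Particle complexity).** *Under Assumptions 3.1 and 3.3, Algorithm 1 satisfies*
$$\|\hat\pi-\tilde\pi\|_{\rm TV}\le\frac{2\mathfrak SCLT}{N}+3\eta.$$

The proof is in Appendix C. One pass makes $2NT$ calls, so together with Theorem 4.2 we obtain the minimax rate.

**Corollary 5.2 (Minimax cost).** *Fix $\eta=1/20$. For every class, if $L\ge2$, $C\ge3$ and $288\le\mathfrak SC\le2^{T/4}/20$, the least cost of TV error $1/3$ under Assumptions 3.1 and 3.3 lies between*
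$$\Omega\big(\mathfrak SCLT^2/\log^2(\mathfrak SC)\big)\qquad\text{and}\qquad O(\mathfrak SCLT^2).$$

By Proposition 2.3, not knowing the head costs at most a factor $d$ when the *value* is linear in $d$ features. When the *log-value* is linear, the cost under coverage is $2^{\Omega(\min\{d,R,T\})}$. Avoiding this requires uniform approximation and a different algorithm.

## 6 Beyond a Single Pass: Audited SMC

### 6.1 Guessing the head and auditing the guess

Under Assumption 3.2, measuring $V^*$ at one prefix says something about other prefixes. However, a measurement at depth $t$ is itself an SMC run, which needs reward models at all later depths. The algorithm below guesses all the heads, runs every measurement in one forward pass, and then checks the guesses from the last depth backwards. Combining a majority guess with a small set of test points follows the halving method of exact learning [18, 19].

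Let $\mathcal F_0\subseteq\mathcal F$ be a finite $\rho/4$-cover in the supremum norm. Put
$$H=\log|\mathcal F_0|,\qquad D=10e^{2\rho},\qquad P=\lceil3TH\rceil+1.$$
A *job* launched at a prefix $x$ of length $t$ is an SMC run with its own populations, starting from $\mu_{t+1}=\mathrm{Step}(\delta_x,1)$. Its *estimate* is $Y=\mu_T(\phi)$.

> **Algorithm 2: Audited SMC**
>
> Set $\mathcal V_t=\mathcal F_0$ for $1\le t<T$. Repeat the following pass at most $P$ times.
>
> 1. **Guess.** Let $c_t$ be a pointwise median of $\mathcal V_t$, and let $g_t(x)=b(x)e^{c_t(\psi(x))}$.
> 2. **Forward.** Launch the *main job* at $\varnothing$. For $t=1,\dots,T-1$:
>    - Let $\mathcal P_t$ contain the features of all depth-$t$ particles with $b>0$, over all jobs launched before depth $t$.
>    - Take a certificate for $(c_t,\mathcal P_t)$ with $\alpha=3\rho$. For each of its points, choose one such particle with that feature and launch a new job there, called an *audit*.
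>    - Advance every earlier job by $\mathrm{Step}$ with $p_i\propto w_ig_t(x_i)$.
> 3. **Backward.** For $t=T-1,\dots,1$, apply these two tests in order. The first failure ends the pass.
>    - *Value test.* For each audit launched at a prefix $x$ of length $t$, put $y=\log(Y/b(x))$ and require $|y-c_t(\psi(x))|\le3\rho/2$. On failure, delete from $\mathcal V_t$ every $f$ with $|y-f(\psi(x))|>3\rho/2$.
>    - *Mass test.* For each job launched before depth $t$, require $\mu_t(g_t)\le DY$. On failure, delete from $\mathcal V_t$ every $f$ with $\mu_t(\hat V_f)\ge\mu_t(g_t)/4$, using that job's population.
> 4. **Output.** If all tests pass, return a path drawn proportionally to $\phi\,\mu_T$ from the main job.
>
> Return any path if the passes run out, some $\mathcal V_t$ becomes empty, or the output weights vanish.

**Theorem 6.1 (Main theorem).** *Let $\mathcal F$ be any class with $H<\infty$ and $\mathfrak s(3\rho)<\infty$, where $\rho>0$, and let $\delta\in(0,1)$. Under Assumptions 3.1 and 3.2, Algorithm 2, with $N$ chosen as in Appendix D, achieves $\|\hat\pi-\tilde\pi\|_{\rm TV}\le\delta$ at cost*
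$$\tilde O\!\left(\frac{e^{14\rho}\,L\,T^5\,(1+H)\,\mathfrak s(3\rho)^3}{\min\{\rho,\delta\}^2}\right).$$
*Here $\tilde O$ hides logarithms of the displayed quantities.*

**Why errors and audits do not compound.** A single certificate serves all running jobs, and its size is logarithmic in the number of particles. The number of jobs therefore grows additively with depth.

Every estimate comes from the true reward $\phi$. The approximation error $\rho$ affects its variance, but is not passed from one depth to the next as it would be in a Bellman backup.

Finally, only underestimates need certificates. A serious overestimate reveals itself, because the affected job ends with much less mass than predicted. This is why upward stars are the only obstruction.

### 6.2 Consequences and takeaway

Let $Q^*$ be the least cost of TV error $1/3$ under Assumptions 3.1 and 3.2, with $L\ge2$ and $0<\rho\le1$. Both corollaries follow directly from Theorems 4.1 and 6.1 and Proposition 2.3.

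**Corollary 6.2 (Characterization).** *For convex $\mathcal F$,*
$$\tfrac1{12}\min\{\mathfrak s(\rho)-2,2^T\}-1\le Q^*\le\tilde O\big(LT^5(1+H)\,\mathfrak s(\rho)^9/\rho^2\big).$$
*Hence, when $L$, $H$ and $1/\rho$ are polynomial in $T$, the cost is polynomial in $T$ if and only if $\mathfrak s(\rho)$ is.*

For linear heads we may take $H\le d\log(1+8R/\rho)$. If $\rho<d^{-1/2}$, we run the algorithm with $\rho=d^{-1/2}$.

**Corollary 6.3 (Linear heads).** *For $\mathcal F_{d,R}$ with $d\ge2$ and $R,T\ge d^{1/3}$,*
$$\tfrac1{12}e^{(d\rho^2/16)^{1/3}}-2\le Q^*\le\mathrm{poly}(T,L,d,\log(2R))\,e^{O((d\rho^2\log d)^{1/3})}.$$
*The cost is polynomial for $\rho=O(\log d/\sqrt d)$ and superpolynomial in $d$ for $\rho=\omega(\log^{3/2}d/\sqrt d)$.*

**Remark 6.4 (Running time).** For a general class, Algorithm 2 enumerates the cover, so we bound only its number of calls. For linear heads, Appendix D gives an implementation whose expected running time is polynomial in $R$ and the upper bound of Corollary 6.3.

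A reward model with large Bellman error is thus usable whenever its error is uniformly close to a class with small star number and entropy. An unknown temperature and offset at each depth, for example, form a linear head with $d=2$. Given sufficiently accurate features, the last layer can be fitted during inference. In the worst case, even one unknown hidden unit cannot (Remark 4.3).

We have not closed the polynomial gap in Corollary 6.2. We also do not have a matching lower bound under uniform approximation for all nonconvex classes.

## References

[1] Y. Zhu, Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

[2] D. Rohatgi et al. Taming imperfect process verifiers: a sampling perspective on backtracking. Preprint, 2025.

[3] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. Foster, A. Krishnamurthy. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

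[4] N. Golowich, A. Moitra, D. Rohatgi. The power of test-time training for approximate sampling. arXiv:2606.11437, 2026.

[5] S. Zhao, R. Brekelmans, A. Makhzani, R. Grosse. Probabilistic inference in language models via twisted sequential Monte Carlo. ICML, 2024.

[6] P. Guarniero, A. Johansen, A. Lee. The iterated auxiliary particle filter. JASA, 2017.

[7] J. Heng, A. Bishop, G. Deligiannidis, A. Doucet. Controlled sequential Monte Carlo. Annals of Statistics, 2020.

[8] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.

[9] S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.

[10] D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. COLT, 2021.

[11] D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. FOCS, 2017.

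[12] M. Langberg, L. Schulman. Universal ε-approximators for integrals. SODA, 2010.

[13] D. Foster, Z. Mhammedi, D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? COLT, 2025.

[14] D. Yin, B. Hao, Y. Abbasi-Yadkori, N. Lazić, C. Szepesvári. Efficient local planning with linear function approximation. ALT, 2022.

[15] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.

[16] S. Dughmi, M. Haghifam, Y. H. Kalayci. Adaptive generate-rank-verify: inference-time search with costly verification. arXiv:2605.17609, 2026.

[17] G. Huber, S. Kim. Weighted-ensemble Brownian dynamics simulations for protein association reactions. Biophysical Journal, 1996.

[18] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[19] T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. COLT, 1995.

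[20] N. Alon. Perturbed identity matrices have high rank: proof and applications. Combinatorics, Probability and Computing, 2009.

## A Proofs in Section 2

**Proof of Lemma 2.1.** Call $z$ *exposed given $\mathcal Q$* if some $f\in\mathcal F$ has $|f-c|\le\alpha$ on $\mathcal Q$ and $f(z)>c(z)+\log s$. Enlarging $\mathcal Q$ can only shrink the set of exposed points. Start with $\mathcal Q=\varnothing$, and let $\mathcal U$ be the set of exposed points in $\mathcal P\setminus\mathcal Q$.

If $|\mathcal U|\le2s$, add $\mathcal U$ to $\mathcal Q$ and stop. Otherwise consider any $W\subseteq\mathcal U$ of size $2s$. Fewer than $s$ points $z\in W$ are exposed given $W\setminus\{z\}$, since $s$ such points would form an $\alpha$-star.

Choose $W$ and $z\in W$ uniformly. Equivalently, choose $W'=W\setminus\{z\}$ uniformly and then $z$ uniformly in $\mathcal U\setminus W'$. It follows that some $W'$ of size $2s-1$ leaves fewer than half of $\mathcal U\setminus W'$ exposed. Add this $W'$ to $\mathcal Q$ and repeat.

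There are at most $\log_2(2|\mathcal P|)$ rounds, each adding at most $2s$ points. At the end, every point of $\mathcal P$ is in $\mathcal Q$ or is not exposed. ∎

**Proof of Lemma 2.2.** Choose $\nu$, and a head $f_z$ for each $z$ in its support, such that the numbers $s_z=\nu(z)e^{f_z(z)}/\nu(e^{f_z})\in(0,1]$ sum to at least $S/2$. Keep each $z$ independently with probability $s_z$, and put $a_z=\nu(z)/s_z$. Then $a_ze^{f_z(z)}=\nu(e^{f_z})$.

The sum of $a_{z'}e^{f_z(z')}$ over kept $z'\ne z$ is independent of whether $z$ is kept, and has mean at most $\nu(e^{f_z})$. Call $z$ *good* if it is kept and this sum is at most $2\nu(e^{f_z})$. By Markov's inequality, $z$ is good with probability at least $s_z/2$. Some outcome therefore has at least $S/4$ good points, and these satisfy the claim. ∎

**Proof of Proposition 2.3.**

*Part 1.* Let $n=\mathfrak s(\alpha)<\infty$, and suppose there is a $3\alpha$-star of size $n^3$. Fix $f_0\in\mathcal F$. Replace each $f_k$ by $(2f_0+f_k)/3$ and $c$ by $(2f_0+c)/3$. Any $n$ of the points now form an $\alpha$-star, a contradiction.

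*Part 2, upper bound.* We use Alon's rank argument [20]. Take an $\alpha$-star of size $n$ with $\ell=\log n>5\alpha$, and put $\epsilon=\alpha/\ell<1/5$. The matrix with entries
$$\frac{f_k(z_l)-c(z_l)}{f_k(z_k)-c(z_k)}$$
has rank at most $d+1$, unit diagonal, and off-diagonal entries of absolute value at most $\epsilon$.

Any $m\times m$ matrix $B$ with unit diagonal and off-diagonal entries bounded by $m^{-1/2}$ has rank at least $(\operatorname{tr}B)^2/\|B\|_F^2\ge m/2$. Let $q=\lfloor\ell/\log\epsilon^{-2}\rfloor$. If $q=0$, this gives $n\le2d+2$.

If $q\ge1$, take a principal submatrix of size $m=\lfloor\epsilon^{-2q}\rfloor\le n$ and raise its entries to the power $q$. The result has rank at most $\binom{d+q}q$, so
$$\tfrac14\epsilon^{-2q}\le\binom{d+q}{q}\le\big(e(1+d/q)\big)^q.$$
Thus $\epsilon^{-2}\le4e(1+d/q)$. Since $\epsilon^{-2}>8e$, we get $q\epsilon^{-2}\le22d$. Therefore
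$$\ell\le2q\log\epsilon^{-2}\le44d\epsilon^2\log(22d),$$
which gives $\ell^3\le44d\alpha^2\log(22d)$.

*Part 2, lower bound.* If $4\log n\le d\epsilon^2$, there are $n$ unit vectors $z_k$ with $|\langle z_k,z_l\rangle|\le\epsilon$ for $k\ne l$. This follows from Hoeffding's inequality and a union bound for random normalized sign vectors. (If $\epsilon\ge1$, the bound $\log n\le\alpha/2$ that arises below makes any distinct points a star, with $f_k=0$ and $c=-\alpha$.) When $16\log^3n\le d\alpha^2$, take $\epsilon=\alpha/(2\log n)$, $c=0$ and $\theta_k=2(\log n)z_k$. Then $\|\theta_k\|\le R$, and the points form an $\alpha$-star.

*Part 3.* Take $n=\lfloor e^{\min\{d/16,R/2\}}\rfloor$ such vectors with $\epsilon=1/2$. Let $\nu$ be uniform on them and $\theta_k=Rz_k$. Each point has share at least $1/(1+ne^{-R/2})\ge1/2$.

*Part 4.* Fix $\nu$, and take an Auerbach basis $u_1,\dots,u_{d'}$, with $d'\le d$, of the given space in $L^1(\nu)$. Thus $\nu(|u_j|)=1$, and every element of norm one has coefficients in $[-1,1]$. Hence $e^f/\nu(e^f)\le\sum_j|u_j|$ on the support of $\nu$. Integrating gives the bound. ∎

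## B Proofs in Section 4

Both proofs use the following labels. For a power of two $K$, let $k_K(x)\in[K]$ be the index encoded by the first $\log_2K$ bits of $x$, padding with zeros if $x$ is shorter. At depths up to $\log_2K$, distinct prefixes of equal length have distinct labels. We denote the algorithm's cost by $Q$ and stop it after $Q$ calls on any comparison input.

**Proof of Theorem 4.1.** Let $n$ be the largest power of two not exceeding $\min\{\mathfrak s(\rho)-2,2^T\}$. We may assume $n\ge2$, since otherwise the claim is trivial. There is a $\rho$-star $z_1,\dots,z_{n+1}$ with center $c$ and heads $f_1,\dots,f_{n+1}$.

**Hard inputs.** Let $\pi_{\rm ref}$ generate fair bits. Put $\psi(x)=z_{k_n(x)}$ and $b(x)=e^{-c(\psi(x))}$. Input $i\in[n]$ has reward
$$\phi_i(x)=1+n\,\mathbf 1\{k_n(x)=i\}.$$
At depth $t$, prefixes that can be completed to label $i$ have value $1+\min\{2^t,n\}$, and all others have value $1$. So Assumption 3.1 holds with constant $2$.

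**Uniform approximation.** The high-value prefixes at depth $t$ are exactly those with one label $k$. Put $h=\log(1+\min\{2^t,n\})$. We need $f\in\mathcal F$ with
$$|f(z_l)-c(z_l)-h\mathbf 1\{l=k\}|\le\rho\qquad(l\le n).$$
Consider $f=(1-\beta)f_{n+1}+\beta f_k$ for $\beta\in[0,1]$. The condition holds at every $l\ne k$. At $l=k$, the quantity $f(z_k)-c(z_k)$ moves continuously from a point of $[-\rho,\rho]$ to a point above $\log(n+1)\ge h$. Either it equals $h$ for some $\beta$, or it starts in $(h,\rho]$ and $\beta=0$ works.

**Counting calls.** Label $i$ has target mass $(n+1)/(2n)>1/2$. On input $i$, the algorithm must therefore output that label with probability greater than $1/6$.

Couple this run with the run on $\phi\equiv1$. They agree until the reward is queried at label $i$. Hence the run on $\phi\equiv1$ queries the reward at label $i$, or outputs that label, with probability greater than $1/6$. Summing over $i$ gives $Q+1>n/6$. ∎

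**Proof of Theorem 4.2.** By Lemma 2.2, after discarding points, we have isolated points $z_1,\dots,z_K$ with $K$ a power of two and $S/8<K\le S$. Let $J$ be a power of two with $C/6<J\le C/3$. Put
$$n=KJ,\qquad r=\lceil\log_2(n/\eta)\rceil,\qquad m=T-\log_2n.$$
The hypotheses give $n>SC/48\ge6$ and $\log_2n\le r\le\log_2(SC/\eta)\le T/4$. In particular, $m\ge3T/4$ and $r\le m/3$.

**Hard inputs.** The first $\log_2n$ bits are fair and select a *branch*. A prefix is *live* if all its later bits are ones. In input $i$, a live prefix that has selected its branch continues with a one with probability
$$\lambda=1/L\quad\text{on branches other than }i,\qquad\lambda'=2^{r/m}/L\quad\text{on branch }i.$$
Note that $\lambda\le\lambda'\le\lambda(1+r/m)\le2/3$. Prefixes that are not live continue with fair bits. In all inputs,
$$\phi(x)=\mathbf 1\{x\text{ live}\},\qquad\psi(x)=z_{k_K(x)},\qquad b(x)=a_{k_K(x)}\mathbf 1\{x\text{ live}\}.$$

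**The assumptions hold.** Every transition into a live prefix has probability at least $1/L$, and all other prefixes have value zero. This gives Assumption 3.1.

The complete live path on branch $i$ has target mass $2^r/(2^r+n-1)\ge1-\eta$. Let $x$ be its prefix of length $t$, and use the head $f_k$ with $k=k_K(x)$ at that depth. No live prefix of length $t$ has larger base probability than $x$, and each label belongs to at most $J$ of them. Therefore
$$\pi_t(x)\ge\frac{a_ke^{f_k(z_k)}}{J\sum_la_le^{f_k(z_l)}}\ge\frac1{3J}\ge\frac1C\ge\frac{\tilde\pi(x)}C.$$
This gives Assumption 3.3.

**Information bound.** Let $\mathbb P_i$ be the law of the run on input $i$, and $\mathbb P_0$ its law when every branch uses $\lambda$. Let $Q_i$ count the draws made at live prefixes on branch $i$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\Delta\,\mathbb E_0Q_i$, where
$$\Delta=\mathrm{KL}(\mathrm{Ber}(\lambda)\|\mathrm{Ber}(\lambda'))\le\frac{(\lambda'-\lambda)^2}{\lambda'(1-\lambda')}\le\frac{3r^2}{Lm^2}.$$
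On input $i$, the output lies on branch $i$ with probability at least $3/4-1/3=5/12$. Apply Pinsker's inequality, average over $i$, and use $\sum_iQ_i\le Q$ to obtain
$$\frac5{12}\le\frac1n+\sqrt{\frac{Q\Delta}{2n}}.$$
Hence $Q\ge n/(8\Delta)\ge nLm^2/(24r^2)$. ∎

## C Proofs in Section 5

**Proof of Theorem 5.1.** Let $\mathcal G$ be the set of complete paths satisfying the inequalities in Assumption 3.3. Fix a set $E$ of complete paths, and define
$$u(x)=\mathbb E_{\rm ref}[\phi\mathbf 1_{\mathcal G}\mid x]/Z,\qquad u_E(x)=\mathbb E_{\rm ref}[\phi\mathbf 1_{\mathcal G\cap E}\mid x]/Z.$$
Put $G_0=LC$ and $G_t=LC\,\hat V_{f_t}/\mathbb E_{\rm ref}\hat V_{f_t}(X_{1:t})$ for $t\ge1$. For every reachable prefix $x$ of length $t$ and every possible next step $a$,
$$u_E(xa)\le u(xa)\le G_t(x).\tag{1}$$
Indeed, if $x$ violates coverage, then $u(xa)=0$. Otherwise $u(xa)\le LV^*(x)/Z\le G_t(x)$.

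**Step 1 (martingales).** Set $\mu_0=\delta_\varnothing$, $M_t=\mu_t(u)$ and $M_t^E=\mu_t(u_E)$. The SMC step is conditionally unbiased, except that it drops particles with $b=0$. By (1), these particles have $u=0$. Hence $M$ and $M^E$ are martingales. Also, by induction, $\mathbb E\mu_t(g)\le\mathbb E_{\rm ref}g(X_{1:t})$ for every $g\ge0$.

**Step 2 (variance).** Apply the definition of $\mathfrak S$ to the image of the measure $b\mu_t$ under $\psi$. This gives $\sum_i\sigma_i\le\mathfrak S$, and so
$$p_i\ge\frac{w_iG_t(x_i)}{\mathfrak S\mu_t(G_t)}.$$
By (1), each of the $N$ new particles contributes at most $B_t=\mathfrak S\mu_t(G_t)/N$ to either martingale. The same bound holds at $t=0$. The contributions are nonnegative and conditionally independent, so either increment has conditional variance at most $B_tM_t$.

Let $\tau$ be the first time at which $M_t>2$, or $T$ if there is none. Since $\mathbb EB_t\le\mathfrak SLC/N$,
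$$\operatorname{Var}(M_\tau),\ \operatorname{Var}(M_\tau^E)\le v:=2\mathfrak SLCT/N.$$

**Step 3 (bias).** Put $W=\mu_T(\phi\mathbf 1_{\mathcal G^c})/Z$, so that $\mathbb EW\le\eta$. Given the populations, the output lies in $E$ with probability at least $M_T^E/(M_T+W)$, where $0/0=0$. We claim that
$$\frac{M_T^E}{M_T+W}\ge M_\tau^E(2-M_\tau)-2W.$$
If $M_\tau>2$, the right side is nonpositive. Otherwise $\tau=T$ and $M_T^E\le2$, and the claim follows from $1/y\ge2-y$.

Take expectations, and use $M_0\le1$ and $M_0^E\ge\tilde\pi(E)-\eta$:
$$\hat\pi(E)\ge M_0^E(2-M_0)-\operatorname{Cov}(M_\tau^E,M_\tau)-2\eta\ge\tilde\pi(E)-v-3\eta.$$
Taking the supremum over $E$ proves the theorem. ∎

## D Proofs in Section 6

**Proof of Theorem 6.1.** Put
$$s=\mathfrak s(3\rho),\qquad\kappa=e^{5\rho}s,\qquad\gamma=\frac{\min\{\rho,\delta\}}{12},\qquad\zeta=\frac\gamma{TD}.$$
Choose integers $A$ and $N$ with
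$$A\ge2s\log_2(2TAN),\qquad N\ge\frac{3L\kappa^2}{\zeta^2}\log\frac{8PT^2A}\delta.\tag{2}$$
The right sides depend only logarithmically on $A$ and $N$. We can therefore take $A=\tilde O(s)$ and $N=\tilde O(e^{14\rho}Ls^2T^2/\gamma^2)$.

For each $t$, fix $f_t^\circ\in\mathcal F_0$ within $\rho/4$ of $f_t$. At depth $t$,
$$e^{-5\rho/4}\hat V_{f_t^\circ}\le V^*\le e^{5\rho/4}\hat V_{f_t^\circ}.\tag{3}$$

**Step 1 (cost).** Suppose at most $A$ audits were launched at each depth before $t$. Then $|\mathcal P_t|\le TAN$, so Lemma 2.1 and (2) give at most $A$ audits at depth $t$. An empty $\mathcal P_t$ needs none. By induction, a pass has at most $TA$ jobs. Each makes at most $2TN$ calls, so the total is at most $2PT^2AN$. This is the stated bound.

**Step 2 (a good event).** Fix a set $E$ of complete paths, and let $V^E(x)=\mathbb E_{\rm ref}[\phi\mathbf 1_E\mid x]$. Let $\mathcal E$ be the event that the following statements hold in every job of every pass, for both $U=V^*$ and $U=V^E$.

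- **(a)** At the first step of a job launched at $x$ of length $t$, we have $|\mu_{t+1}(U)-U(x)|\le\zeta V^*(x)$.
- **(b)** At every later step $t$, *if* $V^*\le\kappa g_t$ on the support of $\mu_t$, *then* $|\mu_{t+1}(U)-\mu_t(U)|\le\zeta\mu_t(g_t)$.

The hypothesis in (b) is determined before the step is taken. Condition on the past and suppose that it holds. If $\mu_t(g_t)=0$, both sides vanish. Otherwise $\mu_{t+1}(U)/\mu_t(g_t)$ is the average of $N$ independent copies of $U(\text{child})/g_t(\text{parent})$. This variable lies in $[0,L\kappa]$ and has mean $\mu_t(U)/\mu_t(g_t)\le\kappa$, so its variance is at most $L\kappa^2$.

Bernstein's inequality bounds the failure probability by $2\exp(-N\zeta^2/(3L\kappa^2))$. The same bound applies to (a), using $U(\text{child})/V^*(x)\in[0,L]$. There are at most $PT^2A$ steps, so (2) gives $\mathbb P(\mathcal E)\ge1-\delta/2$.

From now on we work on $\mathcal E$, and the argument is deterministic.

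**Step 3 (backward induction).** We claim the following for $0\le t\le T-1$. If both tests have passed at depths $T-1,\dots,t+1$, then every job launched at depth at most $t$ satisfies
$$|\mu_T(U)-\mu_{t+1}(U)|\le(T-1-t)\zeta DY\le\gamma Y\qquad(U=V^*,V^E).\tag{4}$$
This is trivial for $t=T-1$. Suppose it holds for some $t$.

Consider a job launched at a prefix $x$ of length $t$. We have $V^*(x)>0$, by (3) for an audit and by $Z>0$ for the main job. Combining (4) with (a) gives $Y>0$ and
$$\left|\log\frac Y{V^*(x)}\right|\le\log\frac{1+\gamma}{1-\gamma}\le3\gamma\le\frac\rho4.\tag{5}$$
Now let $t\ge1$. By (3) and (5), every audit at depth $t$ satisfies
$$|y-f_t^\circ(\psi(x))|\le3\rho/2.\tag{6}$$

Suppose the value test passes at depth $t$. Then $|f_t^\circ-c_t|\le3\rho$ on the certificate. By Lemma 2.1, $f_t^\circ\le c_t+\max\{3\rho,\log s\}$ on $\mathcal P_t$. Together with (3), this gives $V^*\le\kappa g_t$ on every depth-$t$ particle of every earlier job. For particles with $b=0$, both sides vanish. So (b) applies to all these jobs:
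$$|\mu_{t+1}(U)-\mu_t(U)|\le\zeta\mu_t(g_t).\tag{7}$$
If the mass test also passes, the right side is at most $\zeta DY$. Adding this to (4) proves the claim for $t-1$.

**Step 4 (every failure makes progress).** Suppose the first failure of a pass occurs at depth $t$. Then (4) and (6) hold there. We show that at least a third of $\mathcal V_t$ is deleted and that $f_t^\circ$ is not.

If the value test fails, (6) shows that $f_t^\circ$ survives. Since $c_t$ is a median, at least half of the heads lie on the far side of $c_t(\psi(x))$ from $y$, counting ties. All of these are deleted.

If the mass test fails, the value test has passed, so (7) also holds. The failing job has $Y<\mu_t(g_t)/D$, and therefore
$$\mu_t(V^*)\le(1+\gamma)Y+\zeta\mu_t(g_t)\le2\mu_t(g_t)/D.$$
By (3), $\mu_t(\hat V_{f_t^\circ})\le\mu_t(g_t)/5$, so $f_t^\circ$ survives. For $f$ uniform in $\mathcal V_t$, put
$$\xi_f=\frac{\mu_t\big(g_t\mathbf 1\{f\circ\psi\ge c_t\circ\psi\}\big)}{\mu_t(g_t)}\in[0,1].$$
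The median property gives $\mathbb E\xi_f\ge1/2$, so $\mathbb P(\xi_f\ge1/4)\ge1/3$. Since $\mu_t(\hat V_f)\ge\xi_f\mu_t(g_t)$, all these heads are deleted.

No $\mathcal V_t$ ever becomes empty, and there are at most $TH/\log(3/2)<P$ failed passes. Some pass therefore passes all its tests.

**Step 5 (the output).** Consider the main job of that pass. By (5), $Z\le2Y$. By (4) with $t=0$ and by (a),
$$|\mu_T(U)-U(\varnothing)|\le\gamma Y+\zeta Z\le3\gamma Y\qquad(U=V^*,V^E).$$
Since $\tilde\pi(E)=V^E(\varnothing)/Z$,
$$\left|\frac{\mu_T(\phi\mathbf 1_E)}Y-\tilde\pi(E)\right|\le\frac{|\mu_T(V^E)-V^E(\varnothing)|}Y+\tilde\pi(E)\frac{|Z-Y|}Y\le6\gamma\le\frac\delta2.$$
The first ratio is the conditional probability that the output lies in $E$. The event $\mathcal E$ covers all passes at once, so this bound holds whichever pass is accepted. Thus
$$|\hat\pi(E)-\tilde\pi(E)|\le\delta/2+\mathbb P(\mathcal E^c)\le\delta.$$
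The algorithm does not depend on $E$, so this is a bound in total variation. ∎

**Implementation for linear heads (Remark 6.4).** Let $d^{-1/2}\le\rho\le1$, and write $f_t=\langle\theta_t,\cdot\rangle$. Replace $\mathcal V_t$ by one vector $\hat\theta_t$, initially zero, and guess $c_t=\langle\hat\theta_t,\cdot\rangle$. Steps 2, 3 and 5 do not use the median property, and they apply with $f_t^\circ=f_t$.

Each failure gives a vector $v$ with $\|v\|\le1$ and $\langle v,\hat\theta_t-\theta_t\rangle\ge\rho/4$:

- For the value test, take $v=\operatorname{sign}(c_t(\psi(x))-y)\,\psi(x)$, and use $|y-f_t(\psi(x))|\le5\rho/4$.
- For the mass test, take the gradient at $\hat\theta_t$ of the convex function $\theta\mapsto\log\mu_t(be^{\langle\theta,\psi\rangle})$. By Step 4, this function is smaller at $\theta_t$ by at least $\log5$.

The update $\hat\theta_t\leftarrow\hat\theta_t-\rho v/4$ reduces $\|\hat\theta_t-\theta_t\|^2$ by at least $\rho^2/16$. So $P=\lceil16TR^2/\rho^2\rceil+1$ passes suffice.

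For certificates, use all $\theta\in\mathbb R^d$ and let $s$ be the upper bound in Proposition 2.3, rounded up. Testing whether a point is exposed is then a linear program. In the proof of Lemma 2.1, a random $W'$ leaves at most three quarters of the remaining points exposed with probability at least $1/3$. Redrawing until this happens takes a constant number of attempts in expectation and enlarges the certificate by only a constant factor. ∎
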